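# THE MINIMAL TIME FOR APPROXIMATE CONTROL OF THE HEAT EQUATION BY FINITELY MANY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time $T(\varepsilon)$ that $n$ bounded scalar controls need to reduce every $L^1$ tracking error of size one to size $\varepsilon$, for the heat equation in dimension $N\ge2$. The target is a trajectory whose control stays away from the bounds. In a smooth planar domain or a rectangle, every choice of actuators satisfies $T(\varepsilon)\ge(1-o(1))\frac{|\Omega|}{2\pi n}\log\log\frac1\varepsilon$. Equality holds for $n$ explicitly placed point sources in almost every rectangle. It also holds for one source at almost every point of each domain in a dense family of smooth domains. For $N\ge3$ we prove a universal lower bound of order $(\log\frac1\varepsilon)^{1-2/N}$, and we find the exact asymptotics in the corresponding two cases.

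**1. Introduction.** Let $\Omega\subset\mathbf R^N$, $N\ge2$, be a box or a bounded connected open set with $C^\infty$ boundary. We study the system

$$(1.1)\qquad\begin{cases}y_t-\Delta y=\sum_{i=1}^n u_i(t)\,\mu_i&\text{in }(0,\infty)\times\Omega,\\ y=0&\text{on }(0,\infty)\times\partial\Omega,\\ y(0)=y_0\in L^1(\Omega),\end{cases}$$

with the constraints $L_{1i}\le u_i(t)\le L_{2i}$. The actuators $\mu_i$ are finite real measures on $\Omega$. Aniţa and Moroşanu [1] minimize the $L^1$ distance from $y$ to a target $\tilde y$ when the $\mu_i$ are Dirac masses or smoothed Dirac masses. We ask how small this distance can be made in a given time.

Let $\tilde y$ solve (1.1) for some initial state and a control with $L_{1i}+\delta\le\tilde u_i\le L_{2i}-\delta$, where $\delta>0$.

(P) Find the infimum $T(\varepsilon)$ of the times $T$ such that, whenever $\|y_0-\tilde y(0)\|_{L^1}\le1$, some admissible control gives
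$$\int_\Omega|y(T,x)-\tilde y(T,x)|\,dx\le\varepsilon .$$

Using instead the cost of [1] on the window $(T,T+1)$ changes $T(\varepsilon)$ by at most $1$, because the heat semigroup contracts $L^1$.

Put $\alpha=N/2$, $a=|\Omega|/((4\pi)^\alpha\Gamma(\alpha+1))$, $D=\log(1/\varepsilon)$, and

$$\Psi(\varepsilon)=\frac an\log D\quad(N=2),\qquad \Psi(\varepsilon)=\Big(\frac an\Big)^{2/N}D^{1-2/N}\quad(N\ge3).$$

We prove that $\liminf_{\varepsilon\to0}T(\varepsilon)/\Psi(\varepsilon)\ge c_N$ for all actuators. Under a nondegeneracy condition (H) we prove that $T(\varepsilon)/\Psi(\varepsilon)\to\gamma_N$. Both constants are explicit and depend only on $N$.

| $N$ | 2 | 3 | 4 |
|---|---|---|---|
| $c_N$ | $2$ | $6^{2/3}\approx3.30$ | $2$ |
| $\gamma_N$ | $2$ | $\approx4.91$ | $2\sqrt2$ |

*Table 1*

We verify (H) for $n$ explicit points in almost every box, and for one point, chosen almost anywhere, in a dense family of smooth domains. In these cases, when $N=2$,

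$$(1.2)\qquad T(\varepsilon)\sim\frac{|\Omega|}{2\pi n}\,\log\log\frac1\varepsilon ,$$

and no choice of $n$ actuators is asymptotically faster. Thus the best error decays doubly exponentially in time. The leading term depends only on the area per actuator, and not on the control bounds.

Section 2 contains the lower bound, which follows from a trace inequality. In Section 3 we construct the controls and determine $\gamma_N$. Section 4 verifies (H).

For $N=1$, a source at almost any point gives exact null controllability [7], by the moment method [8]. Letrouit [13] relates this to controls on shrinking intervals, and notes that the method stops at $N=1$ because $\sum1/\lambda_j$ diverges for $N\ge2$. That divergence is known to rule out null controllability by finitely many scalar controls [2]. Controls that vary freely on an open set behave differently: they give null controllability [12], and their cost is estimated in [9]. To our knowledge, even the order of growth of $T(\varepsilon)$ was not known for $N\ge2$.

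**2. A lower bound for arbitrary actuators.** Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $\lambda_1\le\lambda_2\le\dots$ and real orthonormal eigenfunctions $\phi_j$. Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and set

$$E_\Lambda=\operatorname{span}\{\phi_j:\lambda_j\le\Lambda\},\quad \mathcal C\varphi=\Big(\int\varphi\,d\mu_i\Big)_{i\le n},\quad b_j=\mathcal C\phi_j,\quad m_0=\Big(\sum\|\mu_i\|^2\Big)^{1/2}.$$

The differences $z=y-\tilde y$ and $v=u-\tilde u$ satisfy

$$(2.1)\qquad z(T)=e^{-TA}z_0+\sum_i\int_0^Tv_i(t)\,e^{-(T-t)A}\mu_i\,dt .$$

Every $v$ with $|v|\le\delta$ is admissible. Every admissible $v$ satisfies $|v|\le L$ for a fixed $L$.

The Gaussian bound for the heat kernel gives $\|e^{-A}\|_{L^2\to L^\infty}\le1$. Hence

$$(2.2)\qquad\|e^{-tA}\mu\|_1\le Ce^{-\lambda_1t}\|\mu\|,\qquad \|\varphi\|_\infty\le e^\Lambda\|\varphi\|_2\quad(\varphi\in E_\Lambda).$$

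We also use Weyl's law with remainder ([17]; for a box it is a lattice point count):

$$(2.3)\qquad\#\{j:\lambda_j\le s\}=as^\alpha+O(s^{\alpha-1/2}).$$

**Theorem 2.1.** *Suppose that for each $z_0$ with $\|z_0\|_1\le1$ some $v$ with $|v|\le L$ gives $\|z(T)\|_1\le\varepsilon$. Put*
$$K=2m_0L,\qquad\Lambda=\frac1{T+1}\log\frac1{2|\Omega|^{1/2}\varepsilon}.$$
*Then, for all $\sigma>0$ and $\tau\ge0$,*

$$(2.4)\qquad\Big(\frac2n\sum_{\lambda_j\le\Lambda}\frac1{\lambda_j+\sigma}\Big)^{1/2}\le\sqrt{T+\tau}+K\sigma^{-3/2}e^{-\sigma\tau}.$$

**Proof.** Let $\varphi\in E_\Lambda$ and $f(t)=\mathcal Ce^{-tA}\varphi$. Pair (2.1) with $\varphi$ and take the supremum over $z_0$. This gives
$$\|e^{-TA}\varphi\|_\infty\le L\int_0^T|f|\,dt+\varepsilon\|\varphi\|_\infty .$$
By (2.2) and the choice of $\Lambda$,
$$\varepsilon\|\varphi\|_\infty\le\varepsilon|\Omega|^{1/2}e^{\Lambda(T+1)}\|e^{-TA}\varphi\|_\infty=\tfrac12\|e^{-TA}\varphi\|_\infty .$$
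So $\varphi\mapsto f$ is injective. By the maximum principle,

$$(2.5)\qquad|f(t)|\le m_0\|e^{-TA}\varphi\|_\infty\le K\int_0^T|f|\qquad(t\ge T).$$

Let $F(t)=e^{-\sigma t}f(t)$, with norm $\|F\|$ in $L^2(0,\infty)$. Then $\int_0^T|f|\le\sigma^{-1/2}e^{\sigma T}\|F\|$. Apply the Cauchy–Schwarz inequality on $(0,T+\tau)$ and (2.5) on the rest of the half-line. Writing $Q$ for the right side of (2.4), we obtain

$$(2.6)\qquad\Big|\int_0^\infty F\,dt\Big|\le Q\|F\| .$$

On $E_\Lambda$ put $M=A+\sigma$ and $W=\int_0^\infty e^{-tM}\mathcal C^*\mathcal Ce^{-tM}dt$. Then $W$ is positive definite, and
$$MW+WM=\mathcal C^*\mathcal C,\qquad\|F\|^2=\langle W\varphi,\varphi\rangle,\qquad\int_0^\infty F\,dt=\mathcal CM^{-1}\varphi .$$
By (2.6), the operator $P=\mathcal CM^{-1}W^{-1/2}$ has norm at most $Q$. Its rank is at most $n$. Therefore
$$nQ^2\ge\operatorname{tr}P^*P=\operatorname{tr}\big(W^{-1}M^{-1}(MW+WM)M^{-1}\big)=2\operatorname{tr}M^{-1}.\qquad\blacksquare$$

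The last identity is a form of the classical formula for the group delay of an all-pass filter.

**Theorem 2.2.** *For all finite measures $\mu_1,\dots,\mu_n$,*
$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\Psi(\varepsilon)}\ge c_N,\qquad c_2=2,\qquad c_N=\Big(\frac{2N}{N-2}\Big)^{2/N}\quad(N\ge3).$$

**Proof.** It suffices to consider a sequence $\varepsilon\to0$ along which $T(\varepsilon)=O(\Psi(\varepsilon))$. Apply (2.4) with $T=T(\varepsilon)+1$, $\sigma=1$ and $\tau=0$. Then $\Lambda\to\infty$, so $T\to\infty$ by (2.3) and (2.4). Thus $\Lambda\sim D/T$ and
$$T\ge(1-o(1))\,\frac2n\sum_{\lambda_j\le\Lambda}\frac1{\lambda_j+1}.$$
If $N=2$, the sum is equivalent to $a\log\Lambda\sim a\log D$. If $N\ge3$, it is equivalent to $\frac{aN}{N-2}(D/T)^{\alpha-1}$, and we solve for $T$. $\blacksquare$

**Remark.** Keep $T$ fixed instead, and let $L$ depend on $\varepsilon$. With $\tau=1$ and $\sigma=\max(1,\log K)$, the right side of (2.4) is bounded. By (2.3) this forces $\sigma\ge c\Lambda^\alpha$. So in a fixed time, any $n$ actuators need an amplitude $L\ge\exp(c\log^{N/2}(1/\varepsilon))$ for small $\varepsilon$.

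**3. The exact minimal time.** Call a strictly increasing sequence $(\ell_k)$ *weakly separated* if
$$\log^+\frac1{\ell_{k+1}-\ell_k}=o(\sqrt{\ell_k}).$$

**Definition.** *Condition* (H) *holds if there are a partition $J_1,\dots,J_n$ of the indices $j$, a basis $e_1,\dots,e_n$ of $\mathbf R^n$ and a constant $K_0$ such that, for each $r$:*

(H1) *the eigenvalues $\lambda_j$, $j\in J_r$, are distinct and weakly separated, with counting function $\frac ans^\alpha+O(s^{\alpha-1/2})$;*

(H2) *for $j\in J_r$ we have $|b_j\cdot e_r|\ge e^{-K_0\lambda_j}$, and $b_j\cdot e_q=0$ for all $q>r$.*

By (2.2) we may enlarge $K_0$ so that also $|b_j\cdot e_q|\le e^{K_0\lambda_j}$ for all $j,q$. Define
$$I_N=\int_0^{\pi/2}\sin^{\alpha-1}\vartheta\,d\vartheta,\qquad U(\xi)=\frac{2\alpha}\pi\int_0^1\beta^{\alpha-1}\arcsin\min(1,\xi/\beta)\,d\beta,$$

$$(3.1)\qquad\gamma_2=2,\qquad\gamma_N=\Big(\frac{\pi^2}{2I_N}\Big)^{2/N}\sup_{\xi>0}\frac{U(\xi)}\xi\quad(N\ge3).$$

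We have $U=1$ on $[1,\infty)$, and on $(0,1)$
$$U'(\xi)=\frac{2\alpha}\pi\int_0^{\sqrt{1-\xi^2}}(\xi^2+w^2)^{(\alpha-2)/2}\,dw .$$
Hence the supremum in (3.1) is finite. For $N\le4$ the function $U$ is concave, so the supremum is $6/\pi$ for $N=3$ and $4/\pi$ for $N=4$. For $N=2$ we get $U(\xi)/\xi=\frac2\pi\log\frac1\xi+O(1)$ on $(0,1]$.

We can now state our principal theorem.

**Theorem 3.1.** *If* (H) *holds, then $T(\varepsilon)/\Psi(\varepsilon)\to\gamma_N$ as $\varepsilon\to0$. If moreover $N=2$, then $T(\varepsilon)\le\frac{|\Omega|}{2\pi n}\log\log\frac1\varepsilon+C$ for small $\varepsilon$.*

Throughout this section we put

$$(3.2)\qquad\kappa=\frac{\pi^2a}{2nI_N},\qquad D=\kappa\Lambda^\alpha,\qquad h(x)=D\,U(x/\Lambda).$$

The second equation defines $\Lambda$, and we assume $\Lambda\ge1$. Note that $h\le D$, with equality on $[\Lambda,\infty)$. Let $G(x,s)=\log\big|\frac{x+s}{x-s}\big|$.

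We first write $h$ as a potential. The measure involved is a constrained equilibrium measure in the sense of Rakhmanov [16]. Representing it as a superposition of equilibrium measures follows an idea of [4]; see also [3].

**Lemma 3.1.** *There is a measure $\nu$ on $(0,\infty)$ with $\int G(x,s)\,d\nu(s)=h(x)$ for $x>0$. Its density satisfies*
$$\nu'(s)=\tfrac an\alpha s^{\alpha-1}\quad(s\le\Lambda),\qquad0\le\nu'(s)\le\min\big(\tfrac an\alpha s^{\alpha-1},\,C\Lambda^\alpha/s\big)\quad(s>0).$$

**Proof.** For $q$ in the upper half-plane,
$$\int_0^{\pi/2}\log\frac{1+q\sin\vartheta}{1-q\sin\vartheta}\,\frac{d\vartheta}{\sin\vartheta}=\pi\arcsin q,$$
since both sides vanish at $0$ and have derivative $\pi/\sqrt{1-q^2}$. Let $q\to x/\beta$, take real parts, and substitute $s=\beta/\sin\vartheta$. This gives
$$\int_\beta^\infty\frac{G(x,s)\,ds}{\sqrt{s^2-\beta^2}}=\pi\arcsin\min(1,x/\beta).$$
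All the assertions now follow for the density
$$\nu'(s)=\frac{2\kappa\alpha}{\pi^2}\int_0^{\min(s,\Lambda)}\frac{\beta^{\alpha-1}\,d\beta}{\sqrt{s^2-\beta^2}}.\qquad\blacksquare$$

Next we approximate $\nu$ by unit masses at eigenvalues of one class.

**Lemma 3.2.** *Assume* (H1)*. For every $\rho>0$ there are $R\ge2$ and $C_\rho$, independent of $\Lambda$, with the following property. Put $\theta=C_\rho+\rho\Lambda^{\alpha-1}$. For each $r$ there is a set $Z$ of eigenvalues of the class $J_r$, containing all those in $(0,\Lambda]$ and contained in $(0,R\Lambda]$, such that the products*
$$B_\ell(\lambda)=\prod_{s\in Z\setminus\{\ell\}}\frac{s-\lambda}{s+\lambda}\qquad(\ell\in Z)$$
*satisfy*

$$(3.3)\qquad|B_\ell(x)|\le e^{-h(x)+\theta x}\quad(x\ge\lambda_1),$$

$$(3.4)\qquad|B_\ell(\ell)|\ge e^{-h(\ell)-\theta\ell/R}.$$

**Proof.** Let $\ell_1<\ell_2<\dots$ be the eigenvalues of the class and $\mathcal N$ their counting function. Put $X=R\Lambda$. The constants $C$ below do not depend on $R$ or $\Lambda$.

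Define $\Phi$ by $\Phi(\frac ans^\alpha)=\nu((0,s])$. It is nondecreasing and $1$-Lipschitz. Let $Z$ consist of the $\ell_k\le\Lambda$, together with the $\ell_k\in(\Lambda,X]$ for which $\lfloor\Phi(k)\rfloor>\lfloor\Phi(k-1)\rfloor$. For $\Lambda\le s\le X$,
$$\#(Z\cap(0,s])=\mathcal N(\Lambda)+\lfloor\Phi(\mathcal N(s))\rfloor-\lfloor\Phi(\mathcal N(\Lambda))\rfloor .$$
Hence the discrepancy $d(s)=\#(Z\cap(0,s])-\nu((0,\min(s,X)])$ satisfies
$$|d(s)|\le C\min(s,X)^{\alpha-1/2}\qquad(s>0).$$

Fix $x\in[\lambda_1,X]$, and put $m=\log(3+\sqrt x)$ and $G_m=\min(G,m)$. We estimate three errors.

First, the omitted tail of $\nu$ contributes
$$0\le\int_X^\infty G(x,s)\,d\nu(s)\le C\Lambda^\alpha x/X=C\Lambda^{\alpha-1}x/R .$$

Second, $G(x,s)>m$ implies $s<2x$ and $|s-x|<3\sqrt x$. Therefore
$$\int(G-G_m)\,d\nu\le Cx^{\alpha-1}\int\Big(\log\frac{3x}{|x-s|}-m\Big)^+ds\le Cx^{\alpha-1/2}.$$

Third, $G_m(x,\cdot)$ has total variation $2m$, and $|\partial_sG|\le3x/s^2$ for $s\ge2x$. With $p=\max(0,\alpha-\frac54)$, integration by parts gives
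$$\Big|\sum_{s\in Z}G_m(x,s)-\int_0^XG_m\,d\nu\Big|\le Cmx^{\alpha-1/2}+Cx\int_{2x}^\infty\frac{\min(s,X)^{\alpha-1/2}}{s^2}\,ds\le CxX^p .$$

Together these estimates yield

$$(3.5)\qquad h(x)-Cx\big(X^p+\Lambda^{\alpha-1}/R\big)\le\sum_{s\in Z}G_m(x,s)\le h(x)+CxX^p .$$

Choose $R$ so that $(C+\kappa)/R\le\rho/2$. We have $-\log|B_\ell(x)|\ge\sum_ZG_m(x,s)-m$, and either $p=0$ or $p<\alpha-1$. So (3.3) holds on $[\lambda_1,X]$ if $C_\rho$ is large. For $x\ge X$ it holds because $|B_\ell(x)|\le1$ and $h(x)\le\kappa\Lambda^{\alpha-1}x/R$.

For (3.4), take $x=\ell$. At most $C\ell^{\alpha-1/2}$ points $s\ne\ell$ of $Z$ have $G(\ell,s)>m$, since they lie within $3\sqrt\ell$ of $\ell$. By weak separation, each of them has $G(\ell,s)\le\omega(\ell)\sqrt\ell$, where $\omega$ is a fixed bounded function tending to $0$ at infinity. The upper bound in (3.5) then gives
$$-\log|B_\ell(\ell)|\le h(\ell)+C\ell\big(X^p+\omega(\ell)\ell^{\alpha-1}\big).$$
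Since $R$ is now fixed and $\ell\le R\Lambda$, the last term is at most $\theta\ell/R$ if $C_\rho$ is large. $\blacksquare$

**Proof of Theorem 3.1.** Fix $\rho>0$, and enlarge $C_\rho$ so that $\theta\ge\max(1,K_0)$. All constants below are independent of $\varepsilon$.

*Step 1. A moment problem.* Fix a class. For $\ell\in Z$, the rational function
$$\frac{B_\ell(\lambda)}{B_\ell(\ell)}\Big(\frac{2\ell}{\lambda+\ell}\Big)^2$$
equals $1$ at $\ell$ and vanishes on the rest of $Z$. It is the Laplace transform of a real function on $(0,\infty)$. Since $|B_\ell|=1$ on the imaginary axis, Fourier inversion bounds that function by $2\ell/|B_\ell(\ell)|$.

Suppose that real numbers $d_\ell$ are given for $\ell\in Z\cap(0,\Lambda]$, with $|d_\ell|\le Qe^{-h(\ell)-2\theta\ell}$. Take the corresponding linear combination of these functions. By (3.3), (3.4) and $\sum(1+\lambda_j)e^{-\lambda_j}<\infty$, we obtain a function $w$, linear in the data, whose Laplace transform $\hat w$ satisfies

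$$(3.6)\qquad\hat w(\ell)=d_\ell,\qquad\|w\|_{L^\infty}\le CQ,\qquad|\hat w(x)|\le CQe^{-h(x)+\theta x}\quad(x\ge\lambda_1).$$

We extend $w$ by zero to the negative half-line.

*Step 2. A control on a half-line.* Put
$$S=\sup_{x\ge\lambda_1}\frac{h(x)}x,\qquad\tau_r=5\theta(n+1-r)\quad(0\le r\le n),\qquad T_1=S+\tau_0 .$$
Given $\zeta\in L^1(\Omega)$, we seek a control $v(t)=\sum_{r=1}^nw_r(T_1-\tau_r-t)\,e_r$ on $(-\infty,T_1)$. Thus the directions $e_1,\dots,e_n$ are switched off one after another. Let
$$Y=e^{-T_1A}\zeta+\sum_i\int_{-\infty}^{T_1}v_i(t)\,e^{-(T_1-t)A}\mu_i\,dt .$$
For $j\in J_r$, condition (H2) gives

$$(3.7)\qquad\langle Y,\phi_j\rangle=e^{-\lambda_jT_1}\langle\zeta,\phi_j\rangle+\sum_{q=1}^r(b_j\cdot e_q)\,e^{-\tau_q\lambda_j}\,\hat w_q(\lambda_j).$$

We choose $w_1,\dots,w_n$ in turn, each satisfying the bounds in (3.6) with $Q=C\|\zeta\|_1$. Once $w_q$ is chosen, the $q$-th term of the sum in (3.7) is at most

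$$(3.8)\qquad C\|\zeta\|_1\exp\big(-h(\lambda_j)-(\tau_q-2\theta)\lambda_j\big).$$

By (2.2) and the definition of $S$, the first term of (3.7) obeys (3.8) with $q=0$.

Suppose $w_1,\dots,w_{r-1}$ have been chosen. We require (3.7) to vanish for all $j\in J_r$ with $\lambda_j\le\Lambda$. This prescribes the values $\hat w_r(\lambda_j)$. Since $\tau_{r-1}-\tau_r=5\theta$ and $|b_j\cdot e_r|\ge e^{-\theta\lambda_j}$, these values are at most $C\|\zeta\|_1e^{-h(\lambda_j)-2\theta\lambda_j}$. So Step 1 provides $w_r$.

For $\lambda_j>\Lambda$ we have $h(\lambda_j)=D$, and (3.8) gives $|\langle Y,\phi_j\rangle|\le C\varepsilon e^{-\lambda_j}\|\zeta\|_1$. We have thus constructed a linear map $\zeta\mapsto v$ with

$$(3.9)\qquad|v|\le C\|\zeta\|_1,\qquad\|Y\|_1\le C\varepsilon\|\zeta\|_1 .$$

*Step 3. Reduction to a finite interval.* For $t_0>0$ define
$$P\zeta=\sum_i\int_{-\infty}^{-t_0}v_i(t)\,e^{tA}\mu_i\,dt .$$
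By (2.2) and (3.9), the norm of $P$ on $L^1(\Omega)$ is at most $Ce^{-\lambda_1t_0}$, which is less than $\frac12$ for large $t_0$. Given $\|z_0\|_1\le1$, take $\zeta=(I+P)^{-1}e^{-t_0A}z_0$. Then $\|\zeta\|_1\le Ce^{-\lambda_1t_0}$.

Start from $z_0$ at time $-t_0$ and apply $v$ on $(-t_0,T_1)$. Since $e^{-t_0A}z_0=\zeta+P\zeta$, the final state is exactly $Y$. For a large $t_0$ independent of $\varepsilon$, (3.9) gives $|v|\le\delta$ and $\|Y\|_1\le\varepsilon$. Therefore
$$T(\varepsilon)\le S+5(n+1)\theta+t_0 .$$

If $N=2$, then $\theta$ is constant, $\kappa=\pi a/n$, and $S=\frac{2a}n\log D+O(1)$. Together with Theorem 2.2, this proves the theorem in the plane.

If $N\ge3$, then $S\le\frac D\Lambda\sup_\xi U(\xi)/\xi=\gamma_N\Psi(\varepsilon)$, and $\Lambda^{\alpha-1}$ is a constant multiple of $\Psi(\varepsilon)$. Letting $\varepsilon\to0$ and then $\rho\to0$ gives $\limsup T(\varepsilon)/\Psi(\varepsilon)\le\gamma_N$.

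*Step 4. The matching lower bound for $N\ge3$.* We use the class $J_1$ and its set $Z$. Fix $\xi\in(0,1)$, and choose $j_*\in J_1$ so that $\ell_*=\lambda_{j_*}\sim\xi\Lambda$. Let $T=T(\varepsilon)+1$ and $z_0=|\Omega|^{-1/2}\phi_{j_*}$. Take an admissible $v$ with $\|z(T)\|_1\le\varepsilon$.

Let $v^1$ be the first coordinate of $v$ in the basis $(e_q)$, and put $g(\lambda)=\int_0^Te^{-\lambda s}v^1(T-s)\,ds$. Then $|g|\le CT$ for $\operatorname{Re}\lambda\ge0$. For $j\in J_1$,
$$\langle z(T),\phi_j\rangle=e^{-\lambda_jT}\langle z_0,\phi_j\rangle+(b_j\cdot e_1)\,g(\lambda_j).$$
So for $\ell\in Z$,

$$(3.10)\qquad g(\ell)=-\frac{e^{-\ell_*T}}{|\Omega|^{1/2}\,b_{j_*}\cdot e_1}\,\mathbf 1_{\{\ell=\ell_*\}}+O\big(e^{-D+(K_0+1)\ell}\big).$$

Apply the residue theorem in the right half-plane to $g(\lambda)(1+\lambda)^{-2}\prod_{s\in Z}\frac{s+\lambda}{s-\lambda}$. It gives
$$\Big|\sum_{\ell\in Z}\frac{2\ell\,g(\ell)}{(1+\ell)^2B_\ell(\ell)}\Big|\le CT .$$
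Insert (3.10), and let $C'$ denote constants that may depend on $\rho$. By (3.4), $h\le D$ and $\ell\le R\Lambda$, the remainders contribute at most $e^{\theta\Lambda+C'\Lambda}$. By (3.3), the main term has modulus at least $\exp(h(\ell_*)-T\ell_*-\theta\Lambda-C'\Lambda)$. Taking logarithms, and using $\log(1+T)\le T$, we find
$$T(\ell_*+1)\ge h(\ell_*)-2\theta\Lambda-C'\Lambda .$$
Now $\theta\Lambda=C_\rho\Lambda+\rho D/\kappa$ and $\Lambda=o(D)$. Hence
$$\liminf_{\varepsilon\to0}\frac{\Lambda\,T(\varepsilon)}D\ge\frac{U(\xi)-2\rho/\kappa}\xi .$$
Let $\rho\to0$ and take the supremum over $\xi\in(0,1)$. $\blacksquare$

**4. Domains and actuators satisfying (H).** We say that $\Omega$ has property (G) if its Dirichlet eigenvalues are simple and weakly separated.

**Theorem 4.1.** *Condition* (H) *holds in each of the following cases.*

(a) *$\Omega=\prod_{m=1}^N(0,l_m)$ with $(l_1,\dots,l_N)$ outside a fixed null set, $n$ is arbitrary, and $\mu_i=\delta_{x_i}$, where*
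$$x_1=\Big(\frac{l_1}{\sqrt2},x'\Big),\qquad x_{i+1}=\Big(\frac{il_1}n,x'\Big)\quad(1\le i<n),\qquad x'=\frac{(l_2,\dots,l_N)}{\sqrt2}.$$

(b) *$\Omega$ has property* (G)*, $n=1$, and $\mu_1=\delta_x$ with $x$ outside a null subset of $\Omega$.*

(c) *$\Omega$ has property* (G)*, $n$ is arbitrary, and $\mu_r$ has density $\sum_{j\equiv r\ (\mathrm{mod}\ n)}e^{-\lambda_j}\phi_j$.*

**Proof.** (a) The eigenfunctions are $\phi_k=c\prod_m\sin(\pi k_mx^{(m)}/l_m)$, with integers $k_m\ge1$. The eigenvalues are $\pi^2\sum k_m^2/l_m^2$. By the Borel–Cantelli lemma, for almost all side lengths there is $c'>0$ with
$$\Big|\sum_mq_ml_m^{-2}\Big|\ge c'|q|^{-N}\qquad(q\in\mathbf Z^N\setminus\{0\}).$$
So the eigenvalues are simple and their gaps have a polynomial lower bound. In particular (G) holds.

Let $J_1=\{k:n\mid k_1\}$, and $J_{r+1}=\{k:k_1\equiv\pm r\pmod{2n}\}$ for $1\le r<n$. Each class consists of two residues modulo $2n$, so counting lattice points gives (H1).

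Take $e_1=(1,0,\dots,0)$ and $e_{r+1}=\big(0,(\sin(\pi ri/n))_{1\le i<n}\big)$. The sum
$$\sum_{i=1}^{n-1}\sin\frac{\pi ri}n\,\sin\frac{\pi k_1i}n$$
equals $\pm n/2$ for $k\in J_{r+1}$, and $0$ otherwise. Also $|\sin(\pi q/\sqrt2)|\ge c''/q$ for all integers $q\ge1$. These two facts give (H2).

(b) Condition (H1) follows from (G) and (2.3). It remains to bound $|\phi_j(x)|$ from below. We use two known results.

- For each ball $B\subset\Omega$ we have $\|\phi_j\|_{L^2(B)}\ge e^{-C\sqrt{\lambda_j}}$ ([12]; see [11, (8)]). For a box this is immediate.
- Cartan's estimate [14, Ch. I, Theorem 11]: let $F$ be holomorphic in $|\zeta|\le2eR$, with $F(0)=1$ and $|F|\le M$, and let $0<\beta\le1$. Then $\log|F|\ge-(2+\log\frac{3e}{2\beta})\log M$ in $|\zeta|\le R$, outside discs whose radii sum to at most $4\beta R$.

Fix $x_0\in\Omega$. The function $e^{s\sqrt{\lambda_j}}\phi_j(x)$ is harmonic in $(x,s)$. Hence, for some $r>0$ independent of $j$, the function $\phi_j$ extends holomorphically to the complex ball of radius $12r$ about $x_0$, with bound $e^{C\sqrt{\lambda_j}}$.

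Choose $p_j\in B(x_0,r)$ with $|\phi_j(p_j)|\ge e^{-C\sqrt{\lambda_j}}$. For each real unit vector $\omega$, apply Cartan's estimate to $\phi_j(p_j+\zeta\omega)/\phi_j(p_j)$, with $R=2r$ and $\beta=j^{-2}$. Integrating in polar coordinates about $p_j$, we get
$$|\phi_j|\ge\exp\big(-C\sqrt{\lambda_j}\log(2+j)\big)$$
on $B(x_0,r)$, outside a set of measure $O(j^{-2})$. The zero set of each $\phi_j$ is null. So the Borel–Cantelli lemma and (2.3) give (H2) almost everywhere in this ball. Countably many such balls cover $\Omega$.

(c) Take $J_r=\{j\equiv r\pmod n\}$ and the standard basis. $\blacksquare$

**Remark.** In (a) and (b), the Dirac masses may be smoothed as in [1]. If $\eta$ is radial and has small support, the mean value formula gives
$$\int\eta(x-x_i)\phi_j(x)\,dx=\hat\eta(\sqrt{\lambda_j})\,\phi_j(x_i),$$
where $\hat\eta$ is the radial Fourier transform. So (H) persists if $|\hat\eta(s)|\ge ce^{-Cs^2}$. An example is a multiple of $\int_r^{2r}\mathbf 1_{B(0,t)}*\mathbf 1_{B(0,t)}\,dt$, whose transform is at least $c(1+s)^{-N-1}$.

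Simplicity of the spectrum is a generic property of smooth domains [18], but (G) requires a quantitative bound.

**Theorem 4.2.** *Every smooth bounded domain $\Omega_0$ is a $C^\infty$ limit of smooth domains, each of which satisfies $\lambda_{j+1}-\lambda_j\ge\exp(-C\lambda_j^{1/4})$ for some $C$ and all $j$. In particular, these domains have property* (G)*.*

**Proof.** Let $\Sigma=\partial\Omega_0$, and write $\mathbf n$ for outward normals. For small $\psi\in C^\infty(\Sigma)$, let $\Omega[\psi]$ be the domain bounded by $\{p-\psi(p)\mathbf n(p):p\in\Sigma\}$. We iterate the following lemma.

**Lemma 4.1.** *There are positive constants $\rho_0,\Lambda_0,C_q$ with the following property. Let $\|\psi\|_{C^4}\le\rho_0$, $\Lambda\ge\Lambda_0$ and $\tau=\exp(-\Lambda^{1/4})$. Then there is $d$, with $\|d\|_{C^q}\le C_q\tau^{3/4}$ for every $q$, such that the eigenvalues of $\Omega[\psi+d]$ in $(0,\Lambda]$ are simple and at least $\tau^{5/4}$ apart.*

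**Proof.** Put $\Omega=\Omega[\psi]$. In this proof, $O^*(X)$ denotes a quantity bounded by $C\Lambda^CX$, uniformly in $\psi$.

There are $O^*(1)$ eigenvalues below $2\Lambda$. So we can choose $m$ with $\lambda_m\le2\Lambda$, $\lambda_{m+1}>\Lambda$ and $\lambda_m^{-1}-\lambda_{m+1}^{-1}\ge\Lambda^{-C}$. Elliptic estimates give $\|\phi_j\|_{C^2(\overline\Omega)}=O^*(1)$ for $j\le m$.

Take a net $p_1,\dots,p_M$ in $\Sigma$ of mesh $\Lambda^{-C_0}$, with $M=O^*(1)$; the constant $C_0$ is fixed below. Let $r=\exp(-\Lambda^{1/8})$. Take bumps $\chi_i\ge0$ of integral one, supported within $r$ of $p_i$, with $\|\chi_i\|_{C^q}\le C_qr^{1-N-q}$. Put
$$d=\sum_is_i\chi_i,\qquad s\in[0,\tau]^M .$$
Then $d$ satisfies the required bounds, and $\Omega'=\Omega[\psi+d]\subset\Omega$.

*Reduction to a matrix.* We need Hadamard's variational formula with a remainder. Let $\mathcal G$ and $\mathcal G'$ be the inverse Dirichlet Laplacians of $\Omega$ and $\Omega'$, the second extended by zero to $L^2(\Omega)$. Then $0\le\mathcal G'\le\mathcal G$.

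For $j\le m$, let $f_j$ be harmonic in $\Omega'$ and equal to $\phi_j$ on $\partial\Omega'$. Its boundary values are $O^*(\tau^{3/4})$ in $C^1$, so $\|f_j\|_{H^1}=O^*(\tau^{3/4})$. We have $\mathcal G'\phi_j=(\phi_j-f_j)/\lambda_j$ in $\Omega'$, and $\phi_j=O^*(\tau^{3/4})$ on $\Omega\setminus\Omega'$. Thus

$$(4.1)\qquad\|(\mathcal G-\mathcal G')\phi_j\|_2=O^*(\tau^{3/4}).$$

For $j,k\le m$, Green's formula and a Taylor expansion at $\partial\Omega$ give
$$\lambda_k\int_{\Omega'}f_j\phi_k=\int_{\Omega'}\nabla f_j\cdot\nabla f_k-\int_{\partial\Omega'}\phi_j\,\partial_{\mathbf n}\phi_k=\int_\Sigma d\,\varpi\,\partial_{\mathbf n}\phi_j\,\partial_{\mathbf n}\phi_k+O^*(\tau^{3/2}).$$
In the last integral the normal derivatives are taken on $\partial\Omega$, which is parametrized by $\Sigma$. The geometric factor $\varpi$ is bounded in $C^1$ and bounded below by a positive constant.

Put $w=\sqrt\varpi\,(\lambda_j^{-1}\partial_{\mathbf n}\phi_j)_{j\le m}$ and $w_i=w(p_i)$. Then $\|w\|_{C^1}=O^*(1)$. It follows that the compression of $\mathcal G'$ to $E=\operatorname{span}(\phi_1,\dots,\phi_m)$ is $H_s+O^*(\tau r)$, where
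$$H_s=\operatorname{diag}(\lambda_j^{-1})-\sum_is_i\,w_iw_i^{\mathsf T}.$$

The compression of $\mathcal G'$ to $E^\perp$ is at most $1/\lambda_{m+1}$. So the spectra of the two diagonal blocks are separated by some $g\ge\Lambda^{-C}$. By (4.1), the off-diagonal block has norm $b=O^*(\tau^{3/4})$. Hence $\mathcal G'$ is bounded above by its block diagonal part plus $(b^2/g)I_E\oplus gI_{E^\perp}$. By the min–max principle, the $m$ largest eigenvalues of $\mathcal G'$ are those of $H_s$, up to $O^*(\tau r)$.

*The eigenvectors of $H_s$ are visible on the net.* Let $H_s\xi=\beta\xi$ with $|\xi|=1$, and put $\varphi=\sum\xi_j\lambda_j^{-1}\phi_j$. Then
$$\|\Delta\varphi+\beta^{-1}\varphi\|_2=O^*(\tau),\qquad\|\nabla\varphi\|_2^2\ge1/(2\Lambda).$$
Rellich's identity reads
$$\int_{\partial\Omega}(x\cdot\mathbf n)|\partial_{\mathbf n}\varphi|^2=2\|\nabla\varphi\|_2^2+\int_\Omega(\Delta\varphi+\beta^{-1}\varphi)(2x\cdot\nabla\varphi+N\varphi).$$
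It gives $\max_\Sigma(\xi\cdot w)^2\ge c/\Lambda$. The Lipschitz bound for $w$ does not involve $C_0$. So we can fix $C_0$ such that, for large $\Lambda$,

$$(4.2)\qquad\sum_i(\xi\cdot w_i)^2\ge\Lambda^{-2}.$$

*Choice of $s$.* We use Minami's estimate [15], in the form given by the argument of [6]. Let the $s_i$ be independent and uniform on $[0,\tau]$. Let $n_I$ be the number of eigenvalues of $H_s$ in an interval $I$. By (4.2),
$$n_I\le\Lambda^2\sum_i\langle\mathbf 1_I(H_s)w_i,w_i\rangle .$$
We also have the spectral averaging bound
$$\int_0^\tau\langle\mathbf 1_I(H_s)w_i,w_i\rangle\,ds_i\le|I| .$$
Indeed, for smooth increasing $F$ we have $-\partial_{s_i}\operatorname{tr}F(H_s)=\langle F'(H_s)w_i,w_i\rangle$. By interlacing, $\operatorname{tr}F(H_s)$ changes by at most $\sup F-\inf F$ as $s_i$ varies. Now let $F'\ge\mathbf 1_I$ approach $\mathbf 1_I$.

It follows that $\mathbf E\,n_I\le M\Lambda^2|I|/\tau$. Let $n_I^{(i)}$ be the count after $s_i$ is replaced by an independent copy. It does not depend on $s_i$, and interlacing gives $n_I-1\le n_I^{(i)}$. Averaging first over $s_i$, we obtain
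$$\mathbf E\,n_I(n_I-1)\le\Lambda^2\sum_i\mathbf E\big[\langle\mathbf 1_I(H_s)w_i,w_i\rangle\,n_I^{(i)}\big]\le\big(M\Lambda^2|I|/\tau\big)^2 .$$

All eigenvalues of $H_s$ lie within $O^*(\tau)$ of the points $1/\lambda_j$, $j\le m$. For $0<\sigma\le\tau$, cover this set by $O^*(\tau/\sigma)$ intervals of length $2\sigma$, so that any two of its points at distance at most $\sigma$ share an interval. The probability that $H_s$ has a gap at most $\sigma$ is then $O^*(\sigma/\tau)$.

So for some $s$, all gaps of $H_s$ exceed $\tau\Lambda^{-C}$. For large $\Lambda$ this dominates the error $O^*(\tau r)$. Taking reciprocals, we see that the first $m$ eigenvalues of $\Omega'$ are at least $\tau^{5/4}$ apart. The others exceed $\Lambda$, since $\Omega'\subset\Omega$. $\blacksquare$

We return to Theorem 4.2. Start with $\psi_{k_0}=0$ for a large $k_0$. Put $\psi_{k+1}=\psi_k+d_k$, where $d_k$ is given by Lemma 4.1 with $\Lambda=16^k$, so that $\tau=\tau_k=\exp(-2^k)$. The $\psi_k$ converge in $C^\infty$ to a limit $\psi$, and $\psi\to0$ in $C^\infty$ as $k_0\to\infty$.

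Since $\|\psi-\psi_{k+1}\|_{C^1}=O(\tau_k^{3/2})$, the eigenvalues of $\Omega[\psi]$ and $\Omega[\psi_{k+1}]$ have ratios $1+O(\tau_k^{3/2})$. Hence, for all large $k$, the eigenvalues of $\Omega[\psi]$ below $16^k/2$ are simple and at least $\frac12\tau_k^{5/4}$ apart. This gives the stated bound. $\blacksquare$

**Observations.** i) Theorem 3.1 needs some nondegeneracy assumption. If an eigenvalue has multiplicity greater than $n$, then some eigenfunction has $\mathcal C\phi=0$, and $T(\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon$. This happens in a square for every $n$.

ii) Suppose $\Omega$ has property (G). Then $T(\varepsilon)$ has the exact order $\Psi(\varepsilon)$ for almost every placement of $n$ point sources. The lower bound is Theorem 2.2, and the upper bound follows by using only the first source.

iii) Two questions are not settled here. We do not know whether (1.2) holds for almost every placement of $n\ge2$ points. For $N\ge3$, we do not know the best constant over all choices of actuators; in domains with property (G) it lies between $c_N$ and $\gamma_N$. For general background on pointwise control and on controllability, see [10] and [5].
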